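# Exact Permutation Tests for Arbitrary Infection Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to test which of two graphs carried an infection, given one censored snapshot and no knowledge of the spreading rate. Khim and Loh proved that a permutation test is valid when the automorphism groups of the graphs satisfy $\Pi_1\Pi_0=S_n$. We remove this hypothesis. Permutations that preserve only the degrees and adjacencies of the infected and censored vertices yield an exact test for every null graph and every statistic. A fast version of the test is unbiased in finite samples. On graphs of bounded degree it attains the optimal risk exponent up to a constant factor, and for sparse infections it has the asymptotic power of a likelihood ratio test that knows the rate and sees the order of infection. We also list all pairs of graphs with $\Pi_1\Pi_0=S_n$, and we disprove the conjectured necessity of this condition for fixed numbers of infected and censored vertices.

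## 1 Introduction

A contact network is a hypothesis about how a disease or a behavior travels. Often the only evidence for checking it is a list of who is infected at one moment. The transmission rate is unknown, some individuals do not report, and some infections come from outside the network.

Milling et al. [9] gave asymptotic tests for this problem, assuming that the candidate graphs have independent neighborhoods. Khim and Loh [6] obtained a finite-sample guarantee. Their main theorem states that if the automorphism groups of the null and alternative graphs satisfy $\Pi_1\Pi_0=S_n$, then uniformly permuting the infection statuses preserves the null law of every $\Pi_1$-invariant statistic. For other graphs they proposed a conservative test that simulates epidemics over a fine grid of rates and has no power guarantee. They asked for a more general theorem and for efficient tests on general graphs, and they conjectured that their condition is necessary.

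Several related methods condition on a sufficient statistic, a classical device [7] that we also use. Yang, Longini and Halloran [11] resample data sets of equal likelihood under the null hypothesis of no transmission. For Ising models, exact conditional tests appear in [3, 8], and Bresler and Nagaraj [4] found the single-sample threshold for testing an exchangeable null against a regular graph. Conditional randomization tests for interference [1, 2] allow general networks, but require a known experimental design. None of these covers contagion on a general null graph, where the likelihood is a sum over unobserved infection orders.

Our starting point is that this likelihood depends on very little of the graph. It is determined by the subgraph induced on the infected vertices, together with their degrees. An infected cluster can therefore be moved to another place where it fits, even if the graph has no nontrivial automorphism.

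This gives three improvements on [6]: (i) an exact permutation test with no assumption on the graphs or the statistic; (ii) a strictly weaker condition under which the original test remains valid; and (iii) a fast test with matching upper and lower bounds on its performance.

Section 2 defines the models. Section 3 contains the validity results, Section 4 the fast test and its risk, and Section 5 the comparison with the likelihood ratio. Section 6 discusses limitations. Proofs are in the Appendices.

## 2 Problem setup

### 2.1 Infection notation

Let $G_0=(V,E_0)$ and $G_1=(V,E_1)$ be simple graphs on $V=\{1,\dots,n\}$, and let $\Pi_i=\operatorname{Aut}(G_i)$. In a given graph, $d(v)$ is the degree of $v$, $d(v,A)$ is the number of its neighbors in $A$, and $e(A)$ is the number of edges inside $A$. Subscripts indicate the graph.

Let $\mathbb I_{k,c}$ be the set of vectors $J\in\{0,1,\star\}^V$ with $k\ge1$ infected entries ($1$) and $c$ censored entries ($\star$). Write $J^1$ for the infected set and $\bar J$ for the set of infected or censored vertices. Permutations act by $(\pi J)_{\pi v}=J_v$. The observation is $I\in\mathbb I_{k,c}$.

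### 2.2 Infection models

We use the two models of [6]. In the *stochastic spreading model*, vertices and edges carry independent clocks $T_v\sim\mathrm{Exp}(1)$ and $T_{uv}\sim\mathrm{Exp}(\beta)$. Vertex $v$ is infected at time $t_v=\min\{T_v,\min_{u\sim v}(t_u+T_{uv})\}$. Equivalently, when the infected set is $A$, each $v\notin A$ is infected at rate $1+\beta d(v,A)$. The total rate is

$$R(A)=n-|A|+\beta\Big(\sum_{v\in A}d(v)-2e(A)\Big).\tag{1}$$

Let $P_t$ be the $t$-th infected vertex and $A_t=\{P_1,\dots,P_t\}$. The first $|A|$ infected vertices form the set $A$ with probability

$$w(A)=\sum_{\text{orderings }P\text{ of }A}\ \prod_{t=1}^{|A|}\frac{1+\beta d(P_t,A_{t-1})}{R(A_{t-1})}.\tag{2}$$

In the *conditional Ising model*, $w(A)$ is instead $e^{\beta e(A)}$, normalized over sets of size $|A|$. In either model, uniform censoring gives

$$\mathbb P(I=J)\ \propto\sum_{J^1\subseteq A\subseteq\bar J}w(A),\qquad J\in\mathbb I_{k,c}.\tag{3}$$

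Under $H_0$ the graph is $G_0$ and the parameter $\beta_0\ge0$ is arbitrary. Under $H_1$ the graph is $G_1$ and the parameter is $\beta>0$. The risk of a test $\psi$ is
$$\mathcal R(\psi;\beta_0,\beta)=\mathbb P_0(\psi=1)+\mathbb P_1(\psi=0).$$

### 2.3 Local symmetries

**Definition 1.** A permutation $\pi\in S_n$ is a *local symmetry* of $G_0$ at $J$ if, for all $u,v\in\bar J$,
$$d_0(\pi u)=d_0(u)\qquad\text{and}\qquad \{\pi u,\pi v\}\in E_0\iff\{u,v\}\in E_0 .$$
Let $\Gamma(J)$ be the set of these permutations. The *class* of $J$ is $[J]=\{\pi J:\pi\in\Gamma(J)\}$.

The set $\Gamma(J)$ contains $\Pi_0$ but need not be a group. The classes still partition $\mathbb I_{k,c}$, because $\Gamma(\pi J)=\Gamma(J)\pi^{-1}$ for $\pi\in\Gamma(J)$. For example, if $G_0$ is regular, $c=0$ and $J^1$ is an independent set, then $[J]$ consists of all independent sets of size $k$.

## 3 Main theoretical results

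### 3.1 Validity on every graph

Our main theorem replaces the global symmetry assumption of [6] by a property that every graph has.

**Theorem 1.** *Let $G_0$, $\beta_0$, $k$ and $c$ be arbitrary. In both models,*
$$\mathbb P_0(I=\pi J)=\mathbb P_0(I=J)\qquad\text{for all }J\in\mathbb I_{k,c}\text{ and }\pi\in\Gamma(J).$$
*Consequently, if $\pi$ is drawn uniformly from $\Gamma(I)$, then $S(I)$ and $S(\pi I)$ have the same null distribution for every statistic $S$.*

> **Algorithm 1: Local permutation test.** Input: level $\alpha\in(0,1)$, statistic $S$, observation $I$.
>
> 1. Draw $U\sim\mathrm{Uniform}[0,1]$.
> 2. Compute $\hat p=\frac1{|\Gamma(I)|}\sum_{\pi\in\Gamma(I)}\big(\mathbf 1\{S(\pi I)>S(I)\}+U\,\mathbf 1\{S(\pi I)=S(I)\}\big)$.
> 3. Reject $H_0$ if $\hat p\le\alpha$.

**Theorem 2.** *For every $G_0$, $\beta_0$, $k$, $c$ and $S$, Algorithm 1 has Type I error exactly $\alpha$.*

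Setting $U=1$ gives a nonrandomized test of level $\alpha$. If $G_0$ is empty, then $\Gamma(I)=S_n$ and we recover the usual permutation test.

### 3.2 The automorphism condition

The next result measures how much Theorem 1 adds. Up to complementation, the examples given in [6] are the only pairs to which the main theorem of that paper applies.

**Proposition 1.** *Let $n\ge4$. Then $\Pi_1\Pi_0=S_n$ if and only if either one graph is empty or complete, or one graph is a star or the complement of a star and the other is vertex-transitive.*

Local symmetries also explain when one may permute over all of $S_n$. Call a law on $\mathbb I_{k,c}$ *local* if it is constant on each class. By Theorem 1, the null laws of both models are local.

**Theorem 3.** *Let $\pi\sim\mathrm{Uniform}(S_n)$ be independent of $I$. The following are equivalent, and both hold if $\Pi_1\Pi_0=S_n$.*

*(i) $S(I)\overset d=S(\pi I)$ for every local law of $I$ and every $\Pi_1$-invariant $S$.*

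*(ii) $|O\cap K|=|O||K|/|\mathbb I_{k,c}|$ for every $\Pi_1$-orbit $O\subseteq\mathbb I_{k,c}$ and every class $K$.*

For both models, Theorem 3 thus contains the main theorem of [6]. Condition (ii) is strictly weaker than $\Pi_1\Pi_0=S_n$:

**Corollary 1.** *Let $G_1$ be a star. Let $G_0$ be regular, not vertex-transitive, and of girth greater than $k+c$. Then $\Pi_1\Pi_0\ne S_n$, but (i) holds.*

For instance, take $G_0$ to be the disjoint union of two cycles of lengths $a$ and $a+1$, with $k+c<a$. Khim and Loh [6, Appendix B.1] conjectured that whenever $\Pi_1\Pi_0\neq S_n$, uniform permutation changes the null law of some $\Pi_1$-invariant statistic. Corollary 1 refutes this for fixed $k$ and $c$, simultaneously for all $\beta_0$. It does not address the weaker statement in which $k$ and $c$ may be chosen after the graphs.

## 4 A fast test and risk bounds

Enumerating $\Gamma(I)$ is a subgraph embedding problem and may be expensive. We now select a small family of local symmetries for which the permutation distribution is explicit.

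### 4.1 The dyad test

Write $G_\cup$ and $G_\cap$ for the union and intersection of the two graphs. Let $D$ be the maximum degree of $G_\cup$, and set
$$E_+=E_1\setminus E_0,\qquad m=|E_+|,\qquad \rho=k/n .$$
The *profile* of $v$ is $(d_0(v),d_1(v),d_\cap(v))$. Let $r\le(D+1)^3$ be the number of distinct profiles.

Fix an integer $b\ge2$. Before looking at the data, greedily remove *full blocks*: sets of $b$ vertices with a common profile and pairwise $G_\cup$-distance at least three. Each leftover vertex forms a block by itself. A ball of radius two has at most $D^2+1$ vertices, so at most $(b-1)(D^2+1)$ vertices of each profile are left over. Call an edge of $E_+$ *good* if both ends lie in full blocks. Then

$$\#\{\text{good edges}\}\ge m-2brD^3.\tag{4}$$

Two blocks are *adjacent* if an edge of $G_\cup$ joins them. A block is *occupied* in $J$ if it meets $\bar J$.

**Definition 2.** A *dyad* of $J$ is a pair of full blocks $\{B,B'\}$, joined by an edge of $E_+$, such that:

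- each of $B,B'$ contains exactly one vertex of $\bar J$;
- these two vertices are infected and nonadjacent in $G_0$; and
- no other block adjacent to $B$ or $B'$ is occupied.

Let $\{B_j,B_j'\}$, $1\le j\le M$, be the dyads of $I$, and let
$$\Omega_j=\{(x,y)\in B_j\times B_j':xy\notin E_0\}.$$
Let $q_j$ be the fraction of pairs in $\Omega_j$ that belong to $E_+$. The edges of $G_\cup$ between two blocks form a matching, so $b^{-2}\le q_j\le b^{-1}$.

Let $K(I)$ be the set of vectors obtained by moving the infected pair of each dyad $j$ to any position in $\Omega_j$. Finally, let $X$ count the dyads whose infected pair belongs to $E_+$. On $K(I)$, this count differs by a constant from the edges-within statistic $e_1(I^1)$ of [6].

> **Algorithm 2: Dyad test.** Input: level $\alpha\in(0,1)$, block size $b$, observation $I$.
>
> 1. Find the dyads, and compute $X$ and $q_1,\dots,q_M$.
> 2. Compute the law of a sum $X^*$ of independent $\mathrm{Bernoulli}(q_j)$ variables.
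> 3. Draw $U\sim\mathrm{Uniform}[0,1]$. Reject $H_0$ if $\mathbb P(X^*>X\mid I)+U\,\mathbb P(X^*=X\mid I)\le\alpha$.

For fixed $b$ and $D$, this takes $O(n+k^2)$ arithmetic operations and simulates no epidemics.

**Theorem 4.** *In both models, for all graphs and all $k,c$, Algorithm 2 has Type I error exactly $\alpha$. It also rejects with probability $\alpha$ if the true graph is $G_\cap$. Under $H_1$ and given $K(I)$, the count $X$ stochastically dominates a sum of independent Bernoulli variables with means*
$$q_j'=\frac{(1+\beta)q_j}{1+\beta q_j}.$$
*In particular, the power is at least $\alpha$ for every $\beta$.*

### 4.2 Matching risk bounds

As in [6], our risk bounds concern the stochastic spreading model with $c=0$. We assume this setting here and in Section 5. Define
$$\Lambda=m\rho^2\,\frac{\beta^2}{1+\beta}.$$

**Theorem 5.** *Let $0<\epsilon<1$, and suppose $\rho\le1-\epsilon$ and $\beta\rho\le1/\epsilon$. There is a constant $C=C(D,\epsilon)$ with the following properties.*

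*(a) If $\alpha\ge e^{-\Lambda/C}$, then Algorithm 2 with $b=2$ satisfies*
$$\sup_{\beta_0\ge0}\mathcal R(\psi;\beta_0,\beta)\le\alpha+4e^{-\Lambda/C}.$$

*(b) If $|E_0|\le|E_1|$, then every test, even one that knows $\beta$ and observes $(P_1,\dots,P_k)$, satisfies*
$$\mathcal R(\psi;\beta,\beta)\ge\tfrac12e^{-C\Lambda}.$$

Any two graphs can be labeled so that $|E_0|\le|E_1|$. Hence, in this parameter range, two graphs of bounded degree with a common rate $\beta$ can be distinguished with vanishing risk exactly when $\Lambda\to\infty$. The optimal risk is then $e^{-\Theta(\Lambda)}$.

For fixed $\beta$ and $m\asymp n$, it is necessary and sufficient that $k\gg\sqrt n$. For fixed $\beta$ and $\rho$, any diverging number of added edges can be detected. By comparison, the risk bounds of [6] require one graph to be a star or empty.

When $k$ is small relative to $m$, the test also tolerates much stronger contagion.

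**Proposition 2.** *There is $C=C(D)$ such that if $\beta\rho\ge1$, $m\ge Ck$ and $\alpha\ge e^{-m/(C\beta)}$, then Algorithm 2 with $b=2$ has Type II error at most $C\beta\rho\,e^{-m/(C\beta)}$.*

**Remark 1.** Some upper limit on $\beta$ is needed for any test. Split $V$ into triples, and place a path on each triple in $G_0$ and a triangle in $G_1$. If $3$ divides $k$ and $\beta_0=\beta\to\infty$, both laws converge to the uniform law on unions of $k/3$ triples.

## 5 A closer look at power

One might expect the conditioning in Algorithm 2 to waste a constant fraction of the information. For sparse infections it does not, even when the degrees grow.

Let $\mathbb Q$ be the law of the spreading process on $G_\cap$ with parameter $\beta$. This law belongs to $H_0$ when $G_0\subseteq G_1$ (take $\beta_0=\beta$) and when the graphs share no edges (take $\beta_0=0$). Let $\Phi$ be the standard normal distribution function and $u_\alpha=\Phi^{-1}(1-\alpha)$.

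**Theorem 6.** *Fix $\alpha$, and consider a sequence of problems and block sizes with*
$$m\rho^2\to\infty,\quad \beta\rho\sqrt m\to\eta\in(0,\infty),\quad b\to\infty,\quad b^2D\rho\to0,\quad brD^3/m\to0 .$$
*The power of Algorithm 2 converges to $\Phi(\eta-u_\alpha)$. No sequence of tests based on $(P_1,\dots,P_k)$ and having level $\alpha$ under $\mathbb Q$ has larger limiting power.*

A suitable $b$, independent of $\beta$, exists whenever $Dk=o(n)$ and $rD^3=o(m)$. Thus, for nested or edge-disjoint graphs in this regime, knowing the rate and the infection order gives no asymptotic advantage over the exact test.

## 6 Discussion

Our validity results hold for all graphs, but our power results have two limitations. First, they concern graphs on which small infected clusters occur. On a dense graph the class $[I]$ may be a single point.

Second, the dyad test uses only $E_1\setminus E_0$, so the graph with fewer edges should serve as the null. Local symmetry alone cannot always detect deleted edges. If $G_0$ is a disjoint union of triangles and single edges, and $G_1$ keeps only the triangles, then the alternative law is itself local. It would be interesting to find exact tests for such pairs, and to extend the risk bounds to censored data.

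## Appendix A. Proofs of validity results

### A.1 Proofs of Theorems 1 and 2

Let $\pi\in\Gamma(J)$. For $A\subseteq\bar J$ and $v\in\bar J$, Definition 1 and equation (1) give
$$e_0(\pi A)=e_0(A),\qquad d_0(\pi v,\pi A)=d_0(v,A),\qquad R(\pi A)=R(A).$$
Applying $\pi$ to an ordering of $A$ therefore preserves every factor in (2). Hence $w(\pi A)=w(A)$ in both models. Summing as in (3) gives $\mathbb P_0(I=\pi J)=\mathbb P_0(I=J)$, so $I$ is uniform given its class.

For $\pi\in\Gamma(J)$, we have
$$\{\sigma\in\Gamma(J):\sigma J=\pi J\}=\pi\{\sigma\in\Gamma(J):\sigma J=J\}.$$
These sets all have the same size, so a uniform element of $\Gamma(J)$ sends $J$ to a uniform element of $[J]$. This proves Theorem 1.

Given the class, $\hat p$ is therefore the randomized upper tail probability of $S(I)$ under its own conditional law. It is uniform on $[0,1]$, which proves Theorem 2. ∎

### A.2 Proof of Proposition 1

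The automorphism group of a star or its complement is a point stabilizer. The product of a subgroup with a point stabilizer, in either order, equals $S_n$ exactly when the subgroup is transitive. It thus suffices to show that $\Pi_1\Pi_0=S_n$ forces one graph to be empty, complete, a star, or the complement of a star.

Writing $\pi=\pi_1\pi_0$ shows that $f(\pi)=|\pi E_0\cap E_1|$ is constant. For an adjacency matrix $a$ and distinct vertices $w,x,y,z$, put
$$\Delta(w,x,y,z)=a_{wy}-a_{xy}-a_{wz}+a_{xz}.$$
Let $\sigma=(w\,x)$ and $\tau=(y\,z)$. Pairs fixed by $\sigma$ or $\tau$ cancel in the following second difference, which leaves
$$0=f(\pi)-f(\pi\sigma)-f(\pi\tau)+f(\pi\sigma\tau)=\Delta_0(w,x,y,z)\,\Delta_1(\pi w,\pi x,\pi y,\pi z).$$
Since $\pi$ is arbitrary, $\Delta$ vanishes identically for one of the graphs.

In that graph, $a_{wy}-a_{xy}$ does not depend on $y\notin\{w,x\}$. If this difference is always zero, every transposition is an automorphism, and the graph is empty or complete. Otherwise some $w,x$ satisfy $a_{wy}=1$ and $a_{xy}=0$ for all other $y$. Then $\Delta(w,y,x,z)=0$ gives $a_{yz}=1-a_{wx}$ for all distinct $y,z\notin\{w,x\}$. The graph is a star if $a_{wx}=1$, and the complement of a star otherwise. ∎

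### A.3 Proof of Theorem 3

The vector $\pi I$ is uniform on $\mathbb I_{k,c}$, and the $\Pi_1$-invariant statistics are the functions of the orbit. Thus (i) says that every local law gives each orbit $O$ mass $|O|/|\mathbb I_{k,c}|$. Local laws are exactly the mixtures of uniform laws on classes, so this is equivalent to (ii).

Each class $K$ is $\Pi_0$-invariant. If $\Pi_1\Pi_0=S_n$, it follows that $|O\cap\sigma K|=|O\cap K|$ for all $\sigma\in S_n$. Averaging over $\sigma$ gives (ii). ∎

### A.4 Proof of Corollary 1

Since $\Pi_1$ is a point stabilizer and $\Pi_0$ is intransitive, $\Pi_1\Pi_0\ne S_n$.

Fix $J$ and $x_0\in\bar J$. We claim that the number of induced embeddings $\phi$ of $G_0[\bar J]$ into $G_0$ with $\phi(x_0)=v$ does not depend on $v$. With $a$ the adjacency matrix of $G_0$, the indicator that $\phi:\bar J\to V$ is an induced embedding is
$$\prod_{xy\in E_0}a_{\phi x,\phi y}\prod_{xy\notin E_0}\big(1-a_{\phi x,\phi y}-\mathbf 1\{\phi x=\phi y\}\big),$$
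where the products run over pairs in $\bar J$. Expanding expresses the count as a fixed linear combination of rooted homomorphism counts from graphs with at most $k+c$ vertices.

Each such count factors over connected components, and only the root component involves $v$. By the girth assumption, the image of that component is a tree. Its rooted homomorphisms therefore correspond bijectively to those into the regular tree covering the component of $v$. This proves the claim.

As $G_0$ is regular, the induced embeddings give exactly the elements of $[J]$, each equally often. Hence the fraction of $[J]$ in which $v$ is infected is the same for all $v$, and it must equal $k/n$. Likewise, the fraction in which $v$ is censored is $c/n$. A $\Pi_1$-orbit is determined by the status of the center of the star, so (ii) holds. ∎

### A.5 Proof of Theorem 4

Distinct dyads are disjoint and nonadjacent. Moving the infected pair of dyad $j$ within $\Omega_j$ changes neither the occupied blocks nor the list of dyads. So the sets $K(J)$ partition $\mathbb I_{k,c}$, and each is a product $\prod_j\Omega_j$.

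Consider a move from $(x,y)$ to $(x',y')$, performed by $\pi=(x\,x')(y\,y')$. It preserves profiles, and none of these vertices has a $G_\cup$-neighbor in $\bar J\setminus\{x,y\}$. Both pairs are nonadjacent in $G_0$. Hence $\pi$ is a local symmetry of both $G_0$ and $G_\cap$. By Theorem 1, under either graph $I$ is uniform given $K(I)$. Thus $X$ has the conditional law of $X^*$, and the rejection probability is $\alpha$.

Now work under $H_1$, and suppose $xy\notin E_+$ and $x'y'\in E_+$. Let $J^1\subseteq A\subseteq\bar J$, and apply $\pi$ to an ordering of $A$ in (2). The numerator for the later of $x,y$ changes from $1$ to $1+\beta$, and all other numerators are unchanged. By (1), each denominator is unchanged or decreases by $2\beta$. Hence $w(\pi A)\ge(1+\beta)w(A)$. In the Ising model the ratio is $e^\beta\ge1+\beta$. By (3),
$$\mathbb P_1(I=\pi J)\ge(1+\beta)\,\mathbb P_1(I=J).$$

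Given $K(I)$ and the positions in all other dyads, the pair in dyad $j$ therefore lies in $E_+$ with probability at least $q_j'$. Revealing the dyads one at a time gives the stochastic domination. Finally, $q_j'\ge q_j$ and the conditional rejection probability is nondecreasing in $X$, so the power is at least $\alpha$. ∎

## Appendix B. Proofs of risk bounds

We use the following estimate, proved in Appendix D.

**Lemma 1.** *In the spreading model on a graph of maximum degree at most $D$, let $t\le k<n$ and let $F\subseteq V$ have size $j\geq1$. Then*
$$\mathbb P(F\subseteq A_t)\le\Big(\frac{t}{n-k}\Big)^j e^{j\beta Dk/(n-k)}\prod_{i=0}^{j-1}(1+i\beta).$$
*If $t\ge j$ and $\lambda=1/(n+\beta Dk)$, then also*
$$\mathbb P(F\subseteq A_t)\ge\frac{t!}{(t-j)!}\,\lambda^j(1-j\lambda)^{t-j}.$$

For a good edge $e=uv$, let $B(u)$ and $B(v)$ be the blocks of its ends. Let $N_e$ be the union of all blocks adjacent to either of them. This set contains $B(u)\cup B(v)$, and $|N_e|\le2b^2D$.

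### B.1 Proof of Theorem 5(a)

Constants $C_i$ depend only on $D$ and $\epsilon$. Since $m\le nD/2$,
$$\Lambda\le m\rho/\epsilon\le\min\{m,Dk/2\}/\epsilon.\tag{5}$$
If $m<8rD^3$, then $\Lambda$ is bounded and the claim is trivial for large $C$. By (4), we may therefore assume that at least $m/2$ edges are good.

*Step 1: reduction to the number of dyads.* Put $\gamma=\beta/(1+\beta)$. As $q_j\in[1/4,1/2]$,
$$q_j'-q_j=\frac{\beta q_j(1-q_j)}{1+\beta q_j}\ge\frac{3\gamma}{16}.$$
Condition on $K(I)$ and consider the threshold $\sum_jq_j+3\gamma M/32$. By Hoeffding's inequality, $X^*$ reaches it with probability at most $e^{-\gamma^2M/57}$. By Theorem 4 and Hoeffding's inequality, the same bound holds for the probability under $H_1$ that $X$ falls below it. So for any $M_0>0$ and $\alpha\ge e^{-\gamma^2M_0/57}$,
$$\mathbb P_1(\psi=0)\le\mathbb P_1(M<M_0)+e^{-\gamma^2M_0/57}.\tag{6}$$

*Step 2: the observation time.* The $k$-th infection occurs at time $\tau=\sum_{t<k}\xi_t/R(A_t)$, where the $\xi_t$ are independent standard exponentials. A Chernoff bound gives $k/2\le\sum_t\xi_t\le2k$, except with probability $2e^{-k/6}$. Since $n-k\le R(A_t)\le n+\beta Dk$, outside this event we have
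$$\frac{k}{2(n+\beta Dk)}\le\tau\le\frac{2k}{n-k}.\tag{7}$$
In particular $\tau\in[s,s']$, where $s=\rho/(2+2D/\epsilon)$ and $s'=2\rho/\epsilon$.

*Step 3: events that create dyads.* For a good edge $e=uv$, let $F_e(s,s')$ be the event that:

- $T_u\le s/2$ and $\min\{T_v,T_{uv}\}\le s/2$; and
- the clock of every vertex in $N_e\setminus\{u,v\}$, and of every $G_1$-edge incident to such a vertex, exceeds $s'$.

On this event, the infected vertices of $N_e$ are exactly $u$ and $v$ throughout $[s,s']$. Thus $\{B(u),B(v)\}$ is a dyad if $\tau\in[s,s']$. Whenever $(1+\beta)s\le1$, independence of the clocks gives
$$\mathbb P_1(F_e(s,s'))\ge\frac{(1+\beta)s^2}{16}\,e^{-8D(1+\beta D)s'}.\tag{8}$$
Our choices satisfy $(1+\beta)s\le1/2$ and $(1+\beta)s'\le4/\epsilon^2$. So (8) is at least $(1+\beta)\rho^2/C_1$.

Each block meets at most $2D$ edges. Hence $N_e$ meets or is adjacent to only a bounded number of the sets $N_{e'}$. Greedily choose a family $\mathcal F$ of at least $m/C_2$ good edges whose sets $N_e$ are disjoint and nonadjacent, where $C_2$ depends only on $D$. The corresponding events use disjoint clocks and create distinct dyads.

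Put $M_0=(1+\beta)m\rho^2/(2C_1C_2)$. The expected number of these events that occur is at least $2M_0$, so a Chernoff bound yields
$$\mathbb P_1(M<M_0)\le2e^{-k/6}+e^{-M_0/4}.$$
Since $M_0\ge\gamma^2M_0=\Lambda/(2C_1C_2)$, the claim follows from (5), (6) and Theorem 4. ∎

### B.2 Proof of Proposition 2

For large $C$, we have $k\le n/2$, and the family above satisfies $|\mathcal F|\ge m/C_2\ge2k$. Put $s=1/(4D\beta)$. By (7), $s\le\tau\le4\rho$ except with probability $2e^{-k/6}$.

Fix an integer $i\ge0$. On the event $\tau>is$, condition on the process up to time $is$, and continue it with fresh clocks by the Markov property. At least half of the sets $N_e$, $e\in\mathcal F$, are then wholly uninfected. For these edges, the events $F_e(s,2s)$ defined by the fresh clocks are independent. By (8) and $\beta\ge1$, each has probability at least a constant times $1/\beta$. Hence, for $M_0=m/(C_3\beta)$ with a suitable $C_3=C_3(D)$,
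$$\mathbb P_1\big((i+1)s\le\tau\le(i+2)s,\ M<M_0\big)\le e^{-M_0/4}.$$
At most $4\rho/s=16D\beta\rho$ values of $i$ are needed to cover $[s,4\rho]$. Sum over them and apply (6), using $\gamma\ge1/2$ and $m/\beta\le Dk/2$. ∎

### B.3 Proof of Theorem 5(b)

Regard $\mathbb P_0$, $\mathbb P_1$ and $\mathbb Q$ as laws of $(P_1,\dots,P_k)$. Let $\mathbb E_t$ denote expectation under $\mathbb Q$ given $P_1,\dots,P_t$, and let $d_+$ count neighbors along $E_+$. For $0\le t<k$, define
$$h_v=d_+(v,A_t),\qquad a_v=1+\beta d_\cap(v,A_t),\qquad Z_t=\sum_{v\in V}h_v=\sum_{u\in A_t}d_+(u).$$
Let $z_t$ be the value of $\beta h_v/a_v$ at $v=P_{t+1}$, and put $\bar z_t=\mathbb E_tz_t$. The transition probabilities give
$$L:=\frac{d\mathbb P_1}{d\mathbb Q}=\prod_{t<k}\frac{1+z_t}{1+\bar z_t}.\tag{9}$$

Using $z/(1+z)\le\log(1+z)\le z$, we obtain
$$\mathbb E_t\log\frac{1+\bar z_t}{1+z_t}\le\mathbb E_t\frac{z_t^2}{1+z_t}=\frac1{R_\cap(A_t)}\sum_{v\notin A_t}\frac{\beta^2h_v^2}{a_v+\beta h_v}\le\frac{\beta^2}{1+\beta}\cdot\frac{DZ_t}{\epsilon n}.$$
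Lemma 1 gives $\mathbb E_{\mathbb Q}Z_t\le2m(\rho/\epsilon)e^{D/\epsilon^2}$. Summing over $t$ shows that $\mathrm{KL}(\mathbb Q\|\mathbb P_1)\le C\Lambda/2$. Since $|E_0\setminus E_1|\le m$, the same argument gives $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le C\Lambda/2$.

By Jensen's inequality, with sums running over paths,
$$\sum\sqrt{\mathbb P_0\mathbb P_1}=\mathbb E_{\mathbb Q}\frac{\sqrt{\mathbb P_0\mathbb P_1}}{\mathbb Q}\ge e^{-C\Lambda/2}.$$
Every test has risk at least $\sum\min\{\mathbb P_0,\mathbb P_1\}$. By Cauchy–Schwarz, this is at least $\frac12\big(\sum\sqrt{\mathbb P_0\mathbb P_1}\big)^2\ge\frac12e^{-C\Lambda}$. ∎

## Appendix C. Proof of Theorem 6

Put $\mu=m\rho^2$. The assumptions give $\beta\to0$ and $D\rho\to0$. They also give $k\to\infty$, because $\mu\le kD\rho/2$. Under both $\mathbb P_1$ and $\mathbb Q$, Lemma 1 yields
$$\mathbb P(F\subseteq A_t)\le(1+o(1))(t/n)^{|F|},\tag{10}$$
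uniformly over $|F|\le4$ and $t\le k$. The matching lower bound holds for $|F|=1$, and for $|F|=2$ when $t=k$.

### C.1 Power of the dyad test

Let $\nu=\sum_jq_j$, and define
$$Y=\frac1{b^2}\sum_{uv\text{ good}}\ \sum_{(x,y)\in B(u)\times B(v)}\mathbf 1\{x,y\in A_k\}=\sum_{\{x,y\}}\omega_{xy}\mathbf 1\{x,y\in A_k\}.$$
The weights satisfy $\omega_{xy}\le1$ and $\sum_y\omega_{xy}\le D$. By (4), their total is $(1-o(1))m$. Hence $\mathbb E_{\mathbb P_1}Y=(1+o(1))\mu$ and
$$\mathbb E_{\mathbb P_1}Y^2\le(1+o(1))(m^2\rho^4+2mD\rho^3+m\rho^2)=(1+o(1))\mu^2.$$
So $Y/\mu\to1$ in probability.

Consider the terms $(e,x,y)$ of $Y$ with $xy\notin E_0$ and $A_k\cap N_e=\{x,y\}$. They come from dyads, and their total is at most $\nu$ because $|\Omega_j|\le b^2$. By (10), the remaining terms have expected total at most
$$(1+o(1))\,m\,(\rho^2/b+2b^2D\rho^3)=o(\mu).$$
Therefore $\nu\ge(1-o_P(1))\mu$ under $\mathbb P_1$.

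Now condition on $K(I)$. Since $\max_jq_j\le1/b\to0$, the sum $X^*$ has mean $\nu$ and variance $(1+o(1))\nu$. The sum in Theorem 4 has mean $\nu+(1+o(1))\beta\nu$ and variance $(1+o(1))\nu$. Apply the Berry–Esseen theorem to both. Uniformly on $\{\nu\ge\mu/2\}$, the conditional power is at least
$$\Phi\big((1-o(1))\beta\sqrt\nu-u_\alpha\big)-o(1).$$
The power is therefore at least $\Phi(\eta-u_\alpha)-o(1)$.

### C.2 The upper bound

We work under $\mathbb Q$, with the notation of Appendix B.3. By (9), $L=\prod_t(1+\zeta_t)$, where $\zeta_t=(z_t-\bar z_t)/(1+\bar z_t)$ are martingale differences. Uniformly in $t$ and the path,
$$R_\cap(A_t)=(1+o(1))n,\qquad 0\le\bar z_t\le\frac{\beta Z_t}{n-k}\le\frac{\beta Dk}{n-k}=o(\beta).$$
In particular, $\sum_t\mathbb E\bar z_t^2=o(\beta)\,O(\beta\mu)=o(1)$.

Next, $\mathbb E_tz_t^2=\beta^2R_\cap(A_t)^{-1}\sum_{v\notin A_t}h_v^2/a_v$, and
$$\Big|\sum_{v\notin A_t}\frac{h_v^2}{a_v}-Z_t\Big|\le\sum_{v\in V}h_v\Big(h_v-1+\mathbf 1\{v\in A_t\}+\beta d_\cap(v,A_t)\Big).\tag{11}$$
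Expanding the right side gives $O(mD)$ terms, each requiring two distinct specified vertices to be infected. By (10), its expectation is $O(mD\rho^2)$. Its contribution to $\sum_t\mathbb E_tz_t^2$ thus has expectation $O(\beta^2\mu D\rho)=o(1)$.

The one- and two-vertex estimates also give, uniformly in $t$,
$$\mathbb E(Z_t-2mt/n)^2=o(m^2\rho^2)+O(mD\rho)=o(m^2\rho^2).$$
Combining these bounds,
$$\sum_{t<k}\mathbb E_t\zeta_t^2=\frac{\beta^2}n\sum_{t<k}\frac{2mt}n+o_P(1)=\eta^2+o_P(1).$$

Fix $\delta>0$. Once $\beta<\delta$ and $\bar z_t\le\beta$, the event $|\zeta_t|>\delta$ forces $h_{P_{t+1}}\ge2$ and $0<\zeta_t\le z_t$. Hence
$$\sum_t\mathbb E\big[\zeta_t^2\mathbf 1\{|\zeta_t|>\delta\}\big]\le\frac{2\beta^2}{n-k}\sum_t\sum_v\mathbb E\,h_v(h_v-1)=O(\beta^2\mu D\rho)=o(1).$$

For a martingale difference array, this Lindeberg condition and the convergence of the conditional variances imply
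$$\sum_t\zeta_t\Rightarrow N(0,\eta^2),\qquad\sum_t\zeta_t^2\to\eta^2,\qquad\max_t|\zeta_t|\to0,$$
the last two in probability [5, Corollary 3.1 and Theorem 2.23]. Expanding the logarithm gives $\log L\Rightarrow N(-\eta^2/2,\eta^2)$ under $\mathbb Q$. By Le Cam's third lemma [10, Chapter 6], $\log L\Rightarrow N(\eta^2/2,\eta^2)$ under $\mathbb P_1$.

The Neyman–Pearson test therefore has limiting power $\Phi(\eta-u_\alpha)$. This bounds every test of level $\alpha$ under $\mathbb Q$. By Theorem 4, Algorithm 2 is such a test, which completes the proof. ∎

## Appendix D. Proof of Lemma 1

Let $f_t^{(j)}=\max_{|F|=j}\mathbb P(F\subseteq A_t)$, with $f_t^{(0)}=1$, and put $h=1/(n-k)$. For $F$ to be completed at step $t+1$, some $v\in F$ must be infected at that step while $F\setminus\{v\}\subseteq A_t$. Given the past, $v$ is chosen with probability at most $h(1+\beta d(v,A_t))$. Separating the neighbors of $v$ inside and outside $F$ gives
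$$f_{t+1}^{(j)}\le(1+j\beta Dh)f_t^{(j)}+jh\big(1+(j-1)\beta\big)f_t^{(j-1)}.$$
Induction on $t$, using $t^j+jt^{j-1}\le(t+1)^j$, yields
$$f_t^{(j)}\le(th)^j(1+\beta Dh)^{jt}\prod_{i=0}^{j-1}(1+i\beta).$$
This implies the upper bound.

For the lower bound, note that at each of the first $k$ steps, every uninfected vertex is chosen with conditional probability at least $\lambda$. Draw independent labels, one per step. Each label equals any given vertex with probability $\lambda$ and is blank with the remaining probability. If the label is an uninfected vertex, infect it. Otherwise, choose the next vertex according to the residual transition probabilities.

This construction has the correct law, and $A_t$ contains every vertex among the first $t$ labels. The stated lower bound is the probability that each vertex of $F$ appears exactly once among those labels. ∎
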